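# Learning Global Optima under Bounded Linkage with Half the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Chang and Chen measure how hard a black-box problem is to decompose by a parameter $k$, which bounds both the in-degrees and the strongly connected components of its epistatic graph. For problems on $\ell$ bits without weak epistasis, they state that the global optimum is found with probability $1-\delta$ in $O(2^{k+k^2+k^3}\ell^{k+1}\ln(\ell/\delta))$ evaluations. We lower this bound to $O(\ell^{\lfloor k/2\rfloor+1}\ln(2\ell/\delta))$, with an absolute constant. Our only structural hypothesis is that, whenever a locus is incorrect, fitness can be raised within an unknown set of $k$ loci attached to it. Large components and weak epistasis are both allowed. Under this hypothesis the exponent is optimal up to an additive 3. For the original class we prove that the exponent must still grow linearly in $k$.

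## 1 Introduction

Model-based genetic algorithms rest on the idea that a problem becomes tractable once one knows which genes must be changed together [1, 2]. When the fitness function is a black box, this knowledge has to be paid for with function evaluations. A theory of linkage should say how many are needed.

Several answers are known when the fitness is a sum of subfunctions of at most $k$ bits. The work in [3] recovered the structure of such a function by random probes, and the work in [4] found its Walsh coefficients with a nearly optimal number of evaluations. The work in [5] optimized additively separable functions in $O(2^k\ell\ln\ell)$ evaluations.

Yu, Chang and Chen [6] dropped additivity and defined epistasis through constrained optima. They assume a unique optimum and no weak epistasis. Their main learnability result [6, Theorem 25] states that, at decomposition difficulty $k$, iterative partial enumeration (IPE) finds the optimum with probability $1-\delta$ using
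$$O\big(2^{k+k^2+k^3}\,\ell^{k+1}\ln(\ell/\delta)\big)$$
evaluations. The optimum is thus probably approximately correct (PAC) learnable for constant $k$. The methods of [3–5] do not cover this class, and we know of no later improvement or matching lower bound.

This paper makes the following contributions.

1. We introduce the *guard width*, which is defined for every problem with a unique optimum. Under the assumptions of [6], it is at most the decomposition difficulty.
2. We determine the cost of guard width $k$ up to an additive constant in the exponent.
   - $O(\ell^{\lfloor k/2\rfloor+1}\ln(2\ell/\delta))$ evaluations suffice (Theorem 6).
   - Up to logarithmic factors, $\ell^{k/2-2}$ evaluations are necessary (Theorem 10).
3. We prove that $\ell^{k/12-1}$ evaluations are necessary even under all the assumptions of [6] (Theorem 11). The same problems defeat IPE at the population size prescribed in [6] (Corollary 12). Theorem 6 therefore also repairs the proof of PAC learnability.

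Some of our tools are borrowed. The algorithm combines votes by the randomized game-solving method of Grigoriadis and Khachiyan [7], with the usual multiplicative-weights analysis [8]. The lower bounds use random functions that are constant on hidden cosets, as in Simon's problem [9]. One of them also uses a hidden path, as in [10, 11].

Section 2 defines guards and relates them to epistasis. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Guards and Their Properties

This section recalls the notions of [6] and isolates the one property that our algorithm needs.

### 2.1 Basic Notions

Let $V$ be a set of $\ell$ loci and let $f:\{0,1\}^V\to\mathbb R$ be the fitness to be maximized.

**Assumption 1.** The function $f$ has exactly one maximizer, denoted by $g$.

Locus $v$ is *correct* in a chromosome $x$ if $x[v]=g[v]$. We identify subsets of $V$ with vectors over $\mathbb F_2$, so $x\oplus D$ is $x$ with the loci of $D$ flipped. Hamming distance is written $\operatorname{dist}$.

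An *assignment* $A$ prescribes alleles on a set of loci, called its *coverage*. The set $\Psi_A$ consists of the fittest chromosomes that obey $A$, and $\Psi_A[v]$ is the set of their alleles at $v$.

**Definition 1** (from [6]).

- A nonempty set $S\subseteq V-\{v\}$ is *epistatic* to $v$, written $S\Rightarrow v$, if for each $s\in S$ there is an assignment $A$ with coverage $S$ such that removing $s$ from $A$ changes $\Psi_A[v]$.
- The epistasis is *weak* if $|S|\ge2$ and no proper subset of $S$ is epistatic to $v$.
- The *epistatic graph* (EG) has an arc $(u,v)$ whenever $\{u\}\Rightarrow v$. The set of in-neighbors of $v$ is $\mathcal{IN}(v)$.
- The *decomposition difficulty* is $\max(k_{SCC},k_{in}+1)$. Here $k_{SCC}$ is the largest size of a strongly connected component (SCC) of the EG, and $k_{in}$ is its largest in-degree.

### 2.2 Guards

**Definition 2.** A set $B\ni v$ is a *guard* of $v$ if, for every $x$ in which $v$ is incorrect, some $D\subseteq B$ satisfies $f(x\oplus D)>f(x)$. The *guard width* is the least $k$ such that every locus has a guard of size at most $k$.

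The set $V$ is always a guard, and a superset of a guard is a guard. OneMax has guard width 1. In a concatenated trap, each block guards its own loci. The cyclic trap of [6] contains weak epistasis and lies outside the theory developed there. However, each of its loci belongs to a set of ten loci whose correct pattern is best in every context [6, Section 3.1], so its guard width is at most 10.

**Proposition 1.** *Let $B$ be a guard of $v$.*

*(a) If a set $X$ of chromosomes is closed under flipping loci of $B$, then $v$ is correct in every fittest member of $X$.*

*(b) Every set epistatic to $v$ meets $B$. In particular, $\mathcal{IN}(v)\subseteq B$.*

*Proof.* A member of $X$ in which $v$ is incorrect can be improved within $X$, which gives (a). If $S\cap B=\emptyset$, then (a) gives $\Psi_A[v]=\{g[v]\}$ for every $A$ whose coverage lies in $S$. Hence $S\not\Rightarrow v$. ∎

The forward direction of the next proposition restates [6, Proposition 7].

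**Proposition 2.** *A problem has no weak epistasis if and only if $\{v\}\cup\mathcal{IN}(v)$ is a guard of $v$ for every $v$. In that case its guard width is $k_{in}+1$.*

*Proof.* Let $B=\{v\}\cup\mathcal{IN}(v)$. If $B$ is a guard, then every set epistatic to $v$ contains a member of $\mathcal{IN}(v)$ by Proposition 1(b). No epistasis to $v$ is then weak.

Suppose that $B$ is not a guard. Some $x$ with $v$ incorrect cannot be improved within $B$, so its restriction $A$ to $V-B$ satisfies $1-g[v]\in\Psi_A[v]$. Take a minimal sub-assignment with this property. It is nonempty by Assumption 1, and its coverage is epistatic to $v$ by minimality. Now take a minimal $S\subseteq V-B$ with $S\Rightarrow v$. It avoids $\mathcal{IN}(v)$, so $|S|\ge2$ and this epistasis is weak.

The last claim follows from Proposition 1(b). ∎

Conversely, a suitable family of guards can be turned into an EG. We use this in Section 4.3.

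**Proposition 3.** *Let $B_v$ be a guard of $v$ for each $v$, and let $\Gamma$ have the arcs $(u,v)$ with $u\in B_v-\{v\}$. Suppose that the reverse of every arc inside an SCC of $\Gamma$ is also an arc. By changing $f$ only within distance 2 of $g$, one obtains a problem with unique optimum $g$, no weak epistasis, and EG equal to $\Gamma$.*

*Proof.* Number the SCCs $1,2,\dots$ in topological order, and let $\kappa(u)$ be the number of the SCC containing $u$. Choose $M>\max f$ and set
$$f(g)=M+\ell+1,\qquad f(g\oplus\{u\})=M+\kappa(u),\qquad f(g\oplus\{u,v\})=M+\kappa(u)$$
for every locus $u$ and every arc $(u,v)$. Opposite arcs prescribe the same value.

We check that the sets $B_v$ remain guards. Unchanged chromosomes keep their improvements, because no value decreased. From $g\oplus\{u\}$, flipping $u$ is an improvement. From $g\oplus\{u,v\}$, flipping both loci is an improvement within $B_v$, and also within $B_u$ if $(v,u)$ is an arc. If $(v,u)$ is not an arc, then $\kappa(u)<\kappa(v)$ and flipping $u$ alone is an improvement.

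The best fitness with $u$ incorrect is $M+\kappa(u)$. For each arc $(u,v)$ it is attained at $g\oplus\{u,v\}$, so $\{u\}\Rightarrow v$. With Proposition 1(b), this gives $B_v=\{v\}\cup\mathcal{IN}(v)$. Proposition 2 then excludes weak epistasis. ∎

## 3 Global Optima of Problems with Bounded Guard Width Are PAC Learnable

In this section the guard width is at most a known integer $k\le\ell$. Fix a locus $v$. A *candidate* is a $k$-subset of $V$ that contains $v$. There are $N=\binom{\ell-1}{k-1}$ candidates, and at least one is a guard of $v$. Put
$$r=\lfloor k/2\rfloor,\qquad \gamma=\frac1{4\sqrt k}.$$
Ties in fitness are broken by a fixed order on chromosomes, so every nonempty set of chromosomes has one *best* member.

### 3.1 Flipping Half of a Guard Gives a Biased Vote

Enumerating every candidate is expensive because a flip of many loci is useful to few candidates. We therefore start from a random chromosome and flip at most $r$ loci, so that candidates share their evaluations. The candidates are compared in pairs.

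**Definition 3.** For candidates $S,T$ and a chromosome $x$, let
$$X(x;S,T)=\{x\oplus D:\ D\subseteq S\cup T,\ |D-S|\le r,\ |D-T|\le r\}.$$
The *vote* $\operatorname{vote}(x;S,T)$ is the allele at $v$ of the best member of this set.

The vote is symmetric in $S$ and $T$. The next lemma shows that one guard in the pair is enough to bias it, whatever the other candidate is.

**Lemma 4** (Half-Enumeration Lemma). *Let the candidate $S$ be a guard of $v$, let $T$ be any candidate, and let $x$ be uniformly random. Then*
$$\Pr\big[\operatorname{vote}(x;S,T)=g[v]\big]\ge\tfrac12+\gamma.$$

*Proof.* Let $z$ be the best member of the larger set
$$X^+=\{x\oplus D:\ D\subseteq S\cup T,\ |D-S|\le r\}.$$
This set is closed under flipping loci of $S$, so $z[v]=g[v]$ by Proposition 1(a). The vote is therefore correct whenever $z\in X(x;S,T)$. This happens exactly when $z$ and $x$ differ in at most $r$ loci of $S-T$.

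The set $X^+$, and hence $z$, depends only on the alleles of $x$ outside $S$. The number of differences on $S-T$ is thus binomial with parameters $|S-T|$ and $1/2$. Since $v\in S\cap T$, we have $|S-T|\le k-1\le2r$. If $r=0$, the vote is always correct. Otherwise it is correct with probability at least
$$\Pr\big[\mathrm{Bin}(2r,\tfrac12)\le r\big]=\frac12+\frac12\binom{2r}{r}4^{-r}\ge\frac12+\frac1{4\sqrt r}\ge\frac12+\gamma,$$
where we used $\binom{2r}{r}\ge4^r/(2\sqrt r)$. ∎

### 3.2 The Votes Determine the Global Optimum

The algorithm keeps one probabilistic model over the candidates for each allele. Each model reinforces the candidates that vote for its allele. No guard is ever identified, and no allele is frozen.

**Algorithm 1: Guard Voting (GV).** Let $\tau=\lceil128k\ln(2\ell N/\delta)\rceil$. For each locus $v$, do the following.

1. Set $w^0(S)=w^1(S)=1$ for every candidate $S$.
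2. For $i=1,\dots,\tau$:
   - (a) Independently draw a uniform chromosome $x_i$ and, for $b=0,1$, a candidate $S_i^b$ with probability proportional to $w^b$.
   - (b) For $b=0,1$, evaluate all chromosomes $x_i\oplus D$ with $|D-S_i^b|\le r$.
   - (c) Record $\operatorname{vote}(x_i;S_i^0,S_i^1)$.
   - (d) For $b=0,1$ and every candidate $S$ with $\operatorname{vote}(x_i;S,S_i^{1-b})=b$, multiply $w^b(S)$ by $1+\gamma/2$.
3. Output a most frequent recorded vote as the allele at $v$.

By Definition 3, step (b) supplies every fitness value needed in steps (c) and (d).

**Lemma 5.** *For each locus $v$, GV outputs $g[v]$ with probability at least $1-\delta/\ell$.*

*Proof.* Let $b=g[v]$, let $B$ be a candidate that guards $v$, and put $\eta=\gamma/2$. We track three quantities:

- $G$, the number of rounds in which $w^b(B)$ is raised;
- $p_i$, the fraction of the total weight $w^b$, at the start of round $i$, carried by the candidates raised in that round;
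- $Z$, the number of recorded votes equal to $b$.

Round $i$ multiplies the total weight $w^b$ by $1+\eta p_i$. The final total is at least the final weight of $B$, so
$$(1+\eta)^G\le N\exp\Big(\eta\sum_ip_i\Big).$$
Using $\ln(1+\eta)\ge\eta-\eta^2/2$, $G\le\tau$ and $\tau\ge8\gamma^{-2}\ln N$, we obtain
$$\sum_ip_i\ \ge\ G-\frac{\gamma\tau}4-\frac{2\ln N}{\gamma}\ \ge\ G-\frac{\gamma\tau}2.\tag{1}$$

Given the earlier rounds and $S_i^{1-b}$, round $i$ contributes to $G$ with probability at least $\frac12+\gamma$, by Lemma 4. Given also $x_i$, it contributes to $Z$ with probability exactly $p_i$. This is because the vote is symmetric and $S_i^b$ is drawn according to $w^b$.

By the Azuma–Hoeffding inequality, a sum of $\tau$ indicators falls at least $\gamma\tau/4$ below the sum of their successive conditional means with probability at most $e^{-\gamma^2\tau/8}\le\delta/(2\ell)$. Hence, with probability at least $1-\delta/\ell$,
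$$G>\Big(\frac12+\frac{3\gamma}4\Big)\tau\qquad\text{and}\qquad Z>\sum_ip_i-\frac{\gamma\tau}4.$$
Together with (1), these inequalities give $Z>\tau/2$. ∎

Our main result now follows by counting evaluations.

**Theorem 6** (Half-Exponent Theorem). *If the guard width is at most $k$, then GV returns the global optimum with probability at least $1-\delta$ using*
$$O\big(\ell^{\lfloor k/2\rfloor+1}\ln(2\ell/\delta)\big)$$
*function evaluations. The implied constant is independent of $k$, $\ell$ and $\delta$.*

*Proof.* Correctness follows from Lemma 5 and a union bound over the loci. There are $\ell\tau$ rounds in all, and $\tau=O(k^2\ln(2\ell/\delta))$. Each round uses at most $2^{k+1}\sum_{j\le r}\binom\ell j$ evaluations. This settles the case $r=0$. For $r\ge1$, the sum is at most $(e\ell/r)^r$. Since $k\le2r+1$, the factor $k^22^k(e/r)^r$ is bounded by an absolute constant. ∎

Proposition 2 translates the theorem into the language of [6].

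**Corollary 7.** *Suppose that a problem has no weak epistasis and that its EG has in-degrees at most $k-1$. Then its optimum is found with probability at least $1-\delta$ in $O(\ell^{\lfloor k/2\rfloor+1}\ln(2\ell/\delta))$ evaluations, whatever the sizes of the SCCs. In particular, this holds at decomposition difficulty $k$.*

For $k=4$, the difficulty of the concatenated trap in [6], the term $2^{84}\ell^5$ becomes $\ell^3$.

The halving concerns evaluations, which are the cost measure in [6, Theorem 25]. Step (d) inspects at most $2N4^k$ stored values per round. GV therefore also performs $O(\ell^k\ln(2\ell/\delta))$ comparisons and weight updates in total.

## 4 The Exponent Must Grow Linearly

In this section $k$ is fixed and $\ell\to\infty$. Implied constants may depend on $k$. Algorithms may be randomized and adaptive, and they see exact fitness values. We count the output as one of the evaluations, and we may assume that no chromosome is evaluated twice.

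### 4.1 Masked Fitness Functions

Both lower bounds use improving moves that have a tiny gain and are hidden by random noise.

**Definition 4.** A *layout* is a family of disjoint subsets of $V$, called *columns*. Some columns have another column as their *successor*, and no two have the same successor. Each successor contains a designated *pool* of $n$ loci. A locus $v$ whose column has successor $Y'$ receives the *move*
$$D_v=\{v\}\cup C_v\cup E_v.$$
Here $C_v$ is a fixed subset of $Y'$ outside the pool, and $E_v$ is a uniformly random $d$-subset of the pool of $Y'$. The sets $E_v$ are independent.

**Definition 5.** A *surface* assigns to each chromosome $x$ an integer $F(x)$ and a family of *active* columns, each having a successor. The loci of these columns are also called active. Two conditions are required.

- (S1) From any active column, an inactive column is reached in at most $m$ successor steps.
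- (S2) If $v$ is active at $x$, then for every possible $E_v$ the chromosomes $x$ and $x\oplus D_v$ have the same value of $F$ and the same active columns.

Consider a surface, a target $g$, and a *hidden region* $H\subseteq\{0,1\}^V$ containing $g$. These may be random, but they are jointly independent of the sets $E_v$.

The *class* $[x]$ is the coset of $x$ modulo the span of the moves of the loci active at $x$. By (S2), the classes partition $\{0,1\}^V$. Give each class an independent uniform value $\rho([x])\in[0,1]$.

For each family of active columns, fix an ordering $v_1,\dots,v_\ell$ of $V$ in which every active column precedes its successor. This is possible by (S1). Using the ordering that belongs to $x$, define
$$\phi(x)=\sum_{j:\ x[v_j]\ne g[v_j]}2^{-j},\qquad \widehat F(x)=3F(x)+\rho([x])-2^{-\ell}\phi(x).$$
The *masked function* $\widehat F$ has two properties.

- (M1) If $F(y)>F(x)$, then $\widehat F(y)>\widehat F(x)$.
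- (M2) If $v$ is active and incorrect in $x$, then $\widehat F(x\oplus D_v)>\widehat F(x)$.

Property (M1) holds because $F$ is integer valued. For (M2), the move preserves $F$ and the class. It corrects $v$ and otherwise changes only later loci, so it lowers $\phi$.

**Lemma 8.** *For a fixed surface and fixed chromosomes $x\ne y$, we have $\Pr\big[[x]=[y]\big]\le m/\binom nd$.*

*Proof.* Let $W=x\oplus y\neq\emptyset$. The columns active at $x$, together with their successors, split into disjoint chains $Y_1,\dots,Y_{h+1}$ with $h\le m$. In each chain only the last column is inactive. If $W$ meets no chain, it is not a sum of active moves. Otherwise fix a chain that it meets, and define
$$J_1=W\cap Y_1,\qquad J_{i+1}=(W\cap Y_{i+1})\oplus\bigoplus_{v\in J_i}(D_v-\{v\}).$$
If $W$ is the sum of the moves of a set $J$ of active loci, induction gives $J_i=J\cap Y_i$, so $J_{h+1}=\emptyset$. On the other hand, $J_i\ne\emptyset$ at the first column that meets $W$. Thus $[x]=[y]$ requires $J_i\ne\emptyset=J_{i+1}$ for some $i\le h$.

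Fix $i$. The set $J_i$ is determined by the moves of earlier columns. Condition on these, choose $v\in J_i$, and condition on all moves other than $D_v$. At most one of the $\binom nd$ values of $E_v$ makes $J_{i+1}$ empty. A union bound over $i$ finishes the proof. ∎

The *decoy* is the function $3F(x)+\rho'(x)$, where every chromosome has its own independent uniform value $\rho'(x)\in[0,1]$. It is independent of the moves.

**Lemma 9** (Masking Lemma). *Suppose that, on the decoy, an algorithm makes at most $q$ evaluations and evaluates a member of $H$ with probability at most $p$. If $f$ agrees with $\widehat F$ outside $H$, then on $f$ the algorithm outputs $g$ with probability at most*
$$p+\frac{q^2m}{\binom nd}+q2^{-\ell}.$$

*Proof.* Condition on the surface, $g$, $H$, the moves and the random choices of the algorithm. Run the algorithm on $f$ and on the decoy side by side, drawing $\rho$ and $\rho'$ when they are first needed.

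Suppose that the runs agree so far, and that the next chromosome lies outside $H$ and in a new class. The two answers are then uniform on unit intervals that are offset by at most $2^{-\ell}$. They can be coupled to agree with probability at least $1-2^{-\ell}$. Apart from an event of probability at most $q2^{-\ell}$, the run on $f$ can therefore reach $H$ only if the decoy run reaches $H$ or visits some class twice.

Now remove the conditioning. The decoy run and the surface are jointly independent of the moves. By Lemma 8, the decoy run visits some class twice with probability at most $q^2m/\binom nd$. ∎

### 4.2 Half Is the Right Coefficient for Guard Width

The loci of an inactive column need another way to improve. We provide one through a long hidden path that the algorithm has no time to finish.

**Theorem 10.** *Let $k\ge5$. For every algorithm that makes at most $\ell^{k/2-2}/(\ln\ell)^{k/2}$ evaluations, there is a problem of guard width at most $k$ on which it finds the optimum with probability $o(1)$.*

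*Proof.* Let $q$ be the integer part of the stated budget, and put
$$d=k-4,\qquad s=\lceil k\log_2\ell\rceil,\qquad m=2s,\qquad n=\lfloor\ell/m\rfloor-m.$$

*The path.* For $t\in\{0,1\}^m$, let $t^{(j)}$ be the first half of $t$ when $j$ is even and the second half when $j$ is odd. Draw $\pi_1,\dots,\pi_{q+1}\in\{0,1\}^s$ independently and uniformly. The *level* $\lambda=\lambda(t)$ is the largest $j\in\{1,\dots,q\}$ with $t^{(j)}=\pi_j$, or 0 if there is none. Put
$$R(t)=(s+1)\lambda-\operatorname{dist}(t^{(\lambda+1)},\pi_{\lambda+1}).$$
The distance vanishes only at the string $t^*$ given by $t^{(q)}=\pi_q$ and $t^{(q+1)}=\pi_{q+1}$. At any other $t$, flipping a bit counted by the distance does not lower the level, and so it raises $R$. For $t\ne t^*$, let $\iota(t)\in\{0,\dots,m-1\}$ be the first bit whose flip raises $R$.

*The problem.* Partition $V$ into columns $Y_0,\dots,Y_{m-1}$, each of size at least $m+n$. Column indices are taken modulo $m$, and the successor of $Y_j$ is $Y_{j+1}$. Column $Y_j$ contains a pool and, outside it, $m$ *control loci* $(a,j)$ with $0\le a<m$. Set $C_v=\{(a,j+1)\}$ for $v=(a,j)$, and $C_v=\emptyset$ for all other loci.

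Let bit $a$ of $t(x)$ be the parity of $x$ on the *row* $(a,0),\dots,(a,m-1)$. Every move preserves $t(x)$. Define
$$F(x)=R(t(x)),\qquad H=\{x:t(x)=t^*\}.$$
Outside $H$, all columns except $Y_{\iota(t(x))}$ are active. Inside $H$, none is. Conditions (S1) and (S2) hold. Choose $g\in H$ as a function of $t^*$.

For $x\in H$, let $P_{a,j}$ be the parity of the number of incorrect loci among $(a,0),\dots,(a,j)$. Then $P_{a,m-1}=0$, and we put $P_{a,-1}=0$. Let $\psi(x)$ be the number of incorrect non-control loci plus the number of pairs $(a,j)$ with $P_{a,j}=1$.

Set $f=\widehat F$ outside $H$ and $f=M-\psi$ on $H$. Take $M$ so large that every value on $H$ exceeds every value outside. Since $\psi$ vanishes only at $g$, this is the unique optimum.

*The guards.* For $v\in Y_j$, let $B_v$ consist of $D_v$, the locus $(j,0)$ and, if $v=(a,j)$, the locus $(a,j-1)$. Then $|B_v|\le d+4=k$. Suppose that $v$ is incorrect in $x$.

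- Let $x\notin H$. If $v$ is active, apply $D_v$. Otherwise $j=\iota(t(x))$, and flipping $(j,0)$ raises $F$. In both cases the result either lies in $H$ or is fitter by (M2) or (M1).
- Let $x\in H$. If $v$ is not a control locus, flip it. If $v=(a,j)$, exactly one of $P_{a,j-1}$ and $P_{a,j}$ equals 1. Flip $v$ together with $(a,j-1)$ in the first case, and with $(a,j+1)$ in the second. This clears that parity and changes no other. In each case the result stays in $H$ and $\psi$ drops.

Thus $B_v$ is a guard of $v$.

*The probability.* Modify the decoy by answering the $i$-th evaluation as if the level were defined using only the indices $j<i$. This answer depends on the path only through $\pi_1,\dots,\pi_i$. The $i$-th chromosome of the modified run is therefore independent of $\pi_i,\dots,\pi_{q+1}$.

Except with probability $q^22^{-s}$, the $i$-th chromosome has level below $i$ for every $i\le q$. In that case the modified run equals the decoy run. It also avoids $H$, where the level is $q$.

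By Lemma 9, the success probability on our random problem is at most
$$q^22^{-s}+\frac{q^2m}{\binom nd}+q2^{-\ell}=O\big((\ln\ell)^{-3}\big).$$
By averaging, the same bound holds for some fixed problem. ∎

### 4.3 Bounded Decomposition Difficulty Still Requires a Linear Exponent

The problems above may contain weak epistasis. We now work under all the assumptions of [6]. In the next construction, every visible improvement points toward the all-zero chromosome, while the optimum has ones on a small hidden set.

**Theorem 11.** *Let $k\ge13$. For every algorithm that makes at most $\ell^{k/12-1}$ evaluations, there is a problem with a unique optimum, no weak epistasis and decomposition difficulty at most $k$ on which it finds the optimum with probability $o(1)$.*

*Proof.* Put $c=\lfloor k/4\rfloor$ and $d=2c$. Let $n$ be the largest integer with $n(1+cn+cn^2)\le\ell$, and let $m=cn$. Then $n=\Theta(\ell^{1/3})$.

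*The surface.* Take a set $U$ of $n$ loci. Give each $u\in U$ its own *switch* loci $z_{u,1},\dots,z_{u,m}$ and its own columns $Y_{u,1},\dots,Y_{u,m}$. Each of these columns has $n$ loci and is its own pool. Put $Y_{u,m+1}=\{u\}$. For $j\ge2$, the successor of $Y_{u,j}$ is $Y_{u,j-1}$. All sets $C_v$ are empty. The remaining loci are *spare*.

Let $i_u(x)$ be the least $j$ with $x[z_{u,j}]=1$, or $m+2$ if there is none. The columns $Y_{u,j}$ with $j>i_u(x)$ are active. Call a locus *plain* at $x$ if it is spare or lies in some $Y_{u,j}$ with $j<i_u(x)$. Define
$$F(x)=-(\ell+1)\cdot\#\{\text{switches equal to }1\}-\#\{\text{plain loci equal to }1\}.$$
Condition (S1) is clear. Active moves touch neither switches nor plain loci, so (S2) holds. Changing a switch or a plain locus from 1 to 0 raises $F$.

*The hidden region.* Choose a uniform $c$-subset $S\subseteq U$, and let $g$ equal 1 exactly on $S$. List $U-S$ as $u_1,\dots,u_L$, where $L=n-c$. For each $v\in S$, choose a uniformly random sequence $T_{v,1},\dots,T_{v,L}$ of disjoint $c$-sets of switches of $v$. Put $T_{v,0}=\emptyset$.

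For $v\in S$ and $0\le j\le L$, let $H_{v,j}$ consist of the chromosomes in which

- all loci of $S$ equal 1,
- the switches of $v$ that equal 1 are exactly those of $T_{v,j}$, and
- the loci $u_{j+1},\dots,u_L$ equal 0.

Let $H'$ be the union of these sets. For $x\in H'$, let $j(x)$ be the least $j$ such that $x\in H_{v,j}$ for some $v$. Set $f=\widehat F$ outside $H'$ and
$$f(x)=M-(\ell+1)j(x)-\operatorname{dist}(x,g)\qquad(x\in H').$$
Take $M$ so large that every value on $H'$ exceeds every value outside. The unique optimum is $g$.

*The guards.* Define $B_y$ as follows, with the convention $D_y=\{y\}$ for $y\in Y_{u,1}$.

| Locus $y$ | $B_y$ |
|---|---|
| spare, or a switch in no $T_{v,j}$ | $\{y\}$ |
| $y\in T_{v,j}$ | $T_{v,j}\cup T_{v,j-1}\cup\{u_j\}$ |
| $y\in Y_{u,j}$ with $j\le m$ | $D_y\cup\{z_{u,j}\}$ |
| $y\in U-S$ | $D_y$ |
| $y\in S$ | $D_y\cup S\cup T_{y,L}$ |

Each set has at most $4c$ elements. Suppose that $y$ is incorrect in $x$.

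First let $x\notin H'$. It suffices to raise $\widehat F$ or to enter $H'$.

- If $y$ is a switch, or a plain locus outside $S$, flip it and use (M1).
- If $y$ is active, apply $D_y$ and use (M2).
- If $y\in Y_{u,j}$ with $j=i_u(x)$, then $j\le m$ and $z_{u,j}$ equals 1. Flip this switch and use (M1).
- If $y\in S$ is plain, then all switches of $y$ equal 0. Setting $S\cup T_{y,L}$ to 1 gives a member of $H_{y,L}$.

Next let $x\in H_{v,j}$ with $j=j(x)$.

- If $y\notin T_{v,j}$, then flipping $y$ stays in $H_{v,j}$ and lowers the distance to $g$.
- If $y\in T_{v,j}$, set $T_{v,j}\cup\{u_j\}$ to 0 and $T_{v,j-1}$ to 1. The result lies in $H_{v,j-1}$ and is fitter.

Thus every $B_y$ is a guard.

*The epistatic graph.* List the spare loci first. Then, for each $u\in U-S$, list its switches followed by $Y_{u,1},\dots,Y_{u,m+1}$. Then, for each $v\in S$, list its unused switches, the sets $T_{v,1},\dots,T_{v,L}$ and the columns $Y_{v,1},\dots,Y_{v,m}$. List $S$ last.

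In the graph $\Gamma$ of Proposition 3, every arc goes forward in this list or lies inside one of the sets $T_{v,j}$ or $S$. Inside each of these sets all arcs are present. Proposition 3 therefore applies. The resulting problem has no weak epistasis, SCCs of size at most $c$, and in-degrees below $4c\le k$. It agrees with $\widehat F$ outside
$$H=H'\cup\{x:\operatorname{dist}(x,g)\le2\}.$$

*The probability.* The decoy is independent of $S$ and the sets $T_{v,j}$. A fixed chromosome lies in some $H_{v,j}$ with $j\ge1$ with probability at most $cn/\binom mc$. Every other member of $H$ differs from $g$ in at most two loci of $U$. A fixed chromosome does so with probability at most $n^2/\binom nc$.

With $q$ evaluations, Lemma 9 therefore bounds the success probability by
$$O(qn^{2-c})+O(q^2n^{1-2c})+q2^{-\ell}.$$
Since $(c-2)/3\ge(k-11)/12$, a budget $q\le\ell^{k/12-1}$ is $o(n^{c-2})$. All three terms tend to zero, and averaging gives a fixed problem. ∎

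This construction also bears on IPE. That algorithm draws a random population and tests sets of unfrozen loci in order of size. A set passes if the same pattern on it is strictly best in every member of the population. The pattern is then frozen, and testing resumes at size one. The proof of [6, Theorem 25] prescribes a population of size $2^{k^2+k^3}\ln(\ell/\delta)$, which is $O(\log\ell)$ for fixed $k$ and $\delta$.

**Corollary 12.** *There are problems with a unique optimum, no weak epistasis and decomposition difficulty at most 40 on which IPE, with a population of size $O(\log\ell)$, succeeds with probability $o(1)$.*

*Proof.* Take $k=40$ above and run IPE on the decoy. Every unfrozen switch passes the test by itself, with allele 0. Once all switches are frozen, every remaining locus is plain and also passes by itself. IPE thus tests only single loci, and it makes $O(\ell^2\log\ell)$ evaluations. This is below $\ell^{40/12-1}$ for large $\ell$. Lemma 9 needs the budget only on the decoy, so the proof of Theorem 11 applies. ∎

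The step of [6] that fails is in the proof of its Lemma 23. That proof treats the population as uniformly random on the second tier of in-neighbors. Those loci may already be frozen at their correct alleles, while the pattern that the proof needs contains incorrect ones. The PAC learnability asserted in [6] is nevertheless true, by Corollary 7.

## 5 Conclusion

We showed that the global optimum can be learned without enumerating every possible linkage set. Flipping at most half of a guard already gives a biased vote, and two competing models turn such votes into the correct allele. Table 1 collects the results.

**Table 1.** Numbers of evaluations for fixed $k$ and $\delta$, omitting logarithmic factors. The optimum is unique throughout.

| Preconditions | Stated in [6] | Upper bound | Lower bound |
|---|---|---|---|
| No weak epistasis, decomposition difficulty $\le k$ | $\ell^{k+1}$ | $\ell^{\lfloor k/2\rfloor+1}$ | $\ell^{k/12-1}$ |
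| No weak epistasis, in-degrees $\le k-1$ | none | $\ell^{\lfloor k/2\rfloor+1}$ | $\ell^{k/12-1}$ |
| Guard width $\le k$ | none | $\ell^{\lfloor k/2\rfloor+1}$ | $\ell^{k/2-2}$ |

For guard width, the optimal exponent is $k/2+O(1)$. For the first two classes we have shown only that it is $\Theta(k)$, and the gap between the coefficients $1/12$ and $1/2$ remains open. It is also open whether the computation between evaluations can be reduced to $\ell^{k/2+O(1)}$ steps.
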